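# Beyond Symmetry: An Approximation Dichotomy for Adjustable Robust Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage adjustable robust convex maximization problems whose constraint functions are nonnegative, and are concave and nondecreasing in an uncertain vector from a compact convex set $\mathcal U\subset\mathbb R^p_+$. Bertsimas and Goyal proved that a static solution approximates these problems within $1+\rho/s$, where $s$ is the symmetry of $\mathcal U$ and $\rho$ is its translation factor. Under their assumptions, we obtain the factor $1+\varepsilon\rho/s$ with $(2p)^{C\varepsilon^{-q}}$ recourse plans. Here $q\ge2$, and $C$ depends only on $q$ and a type constant of $\mathcal U$. This replaces the factor 2 by a polynomial-time approximation scheme for all ellipsoids in the orthant, and for all affine images of $\ell_r$-balls in the orthant with fixed $1<r<\infty$. When the objective is given by an oracle, we determine exactly which classes of sets closed under affine maps admit such a scheme. They are the classes that have symmetry bounded away from zero and do not contain near-cubes of every dimension. For these classes, when the dimension is unbounded, we identify the optimal exponent of $1/\varepsilon$ up to an arbitrarily small error. For every other such class, no factor below 2 is attainable with polynomially many queries.

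**Keywords** Robust Optimization · Finite Adaptability · Approximation Schemes · Rademacher Type

## 1 Introduction

Many decisions are made in stages, with part of the data becoming known only after the first commitments. Adjustable robust optimization, introduced by Ben-Tal et al. [4], lets later decisions depend on the observed data and evaluates them in the worst case over an uncertainty set. Optimal adjustable policies are usually out of reach, so one asks how much is lost by a policy that can be computed efficiently.

Bertsimas and Goyal [6] answer this question for a broad family of convex problems with uncertain constraints. Building on Bertsimas et al. [8], they show that a static solution loses a factor of at most $1+\rho/s$. For centrally symmetric sets, such as ellipsoids and norm balls, this factor is at most 2.

Later work has sharpened the analysis of static solutions. Bertsimas et al. [7] characterize their performance for linear packing problems through a measure of non-convexity. Awasthi et al. [2] prove polylogarithmic bounds for linear problems with column-wise and constraint-wise uncertainty. Bertsimas et al. [9] give computable bounds, also for nonlinear problems, in terms of the coupling between constraints. No analysis of static solutions can improve the factor 2 for ellipsoids, however. Consider maximizing $\sum_j y_j$ subject to $u_jy_j\le1$ for all $j$, where $u$ lies in the Euclidean unit ball centered at $\mathbf 1\in\mathbb R^p$. The static value is $p/2$, while the adjustable value is $p/(1+p^{-1/2})$.

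A natural remedy is to prepare several recourse plans, as proposed by Bertsimas and Caramanis [5]. Kedad-Sidhoum et al. [14] study convergence as the number of plans grows, and Kurtz [15] bounds the number needed for integer recourse. For continuous packing problems, El Housni and Goyal [11] show that polynomially many plans are, in the worst case, not significantly better than one. To our knowledge, no polynomial-time guarantee below 2 was known for the model of [6] over all ellipsoids in the orthant. In this paper we give an approximation scheme for that model, and we identify the geometric conditions under which one exists.

### 1.1 Models and Notation

We consider the problem of [6]:

$$
z_{AR}=\max_{x\in X}F(x),\qquad F(x)=f_1(x)+\min_{u\in\mathcal U}\ \max_{y\in Y}\{f_2(y): g_i(x,y,u)\le c_i\ \ \forall i\in I\}. \tag{1.1}
$$

Here $\mathcal U\subset\mathbb R^p_+$ is compact and convex and has more than one point, $I$ is finite, and $c_i\ge0$. The assumptions are as follows.

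- **(A1)** $f_1$ is nonnegative and concave, with $f_1(0)=0$.
- **(A2)** $f_2$ is nonnegative and concave, with $f_2(0)=0$.
- **(A3)** Each $g_i$ is nonnegative, and is concave and nondecreasing in $u\in\mathbb R^p_+$. For $u\in\mathcal U$, it is convex in $(x,y)$ and $g_i(0,0,u)=0$.
- **(A4)** $X$ and $Y$ are convex and contain $0$.

A *policy with $K$ plans* consists of $x\in X$, plans $y^1,\dots,y^K\in Y$, and a rule that assigns a feasible plan to every $u\in\mathcal U$. Its value is its worst-case objective. The best value for $K=1$ is the static value $z_{Rob}$.

As in [6], we assume that optima are attained. We also treat convex programs as solvable in polynomial time and do not track numerical accuracy.

### 1.2 Applications

Model (1.1) includes linear packing constraints $Ax+By\le h$ with an uncertain nonnegative matrix $B$. These arise in revenue management, production planning and network design. It also includes the quadratic and semidefinite constraints described in [6].

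A typical uncertainty set in these applications is a factor model

$$\Big\{B_0+\sum_l\xi_lB_l:\ \|\xi\|_r\le1\Big\}$$

whose members are all nonnegative. For fixed $1<r<\infty$, our scheme runs in polynomial time on these sets, with arbitrary loadings $B_l$ and any number of factors, variables and constraints.

## 2 Contributions

Our bounds involve two quantities used in [6] and one further invariant.

**Symmetry and translation factor.** For $u\in\mathcal U$, let

$$\mathbf{sym}(u,\mathcal U)=\max\{\beta\ge0: u+\beta(u-u')\in\mathcal U\ \ \forall u'\in\mathcal U\}.$$

The maximum over $u$ is $s=\mathbf{sym}(\mathcal U)\in(0,1]$, and it is attained at a point of symmetry $u_0$. The translation factor $\rho\in(0,1]$ is the least number such that $u\ge(1-\rho)u_0$ on $\mathcal U$. Applying this inequality to $u_0+s(u_0-u)$ gives the bound of [8]:

$$(1-\rho)u_0\le u\le(1+\rho/s)u_0\qquad\forall u\in\mathcal U. \tag{2.1}$$

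**The type constant.** Let $D=\mathcal U-\mathcal U$. The width of $\mathcal U$ in direction $a$ is the seminorm $w(a)=\max_{d\in D}a^Td$. With independent uniform signs $\sigma_i$, and for $2\le q<\infty$, define

$$
\delta_k=\sup_{w(a_1),\dots,w(a_k)\le1}\mathbb E\,w\Big(\frac1k\sum_{i=1}^k\sigma_ia_i\Big),\qquad T_q(\mathcal U)=\sup_{k\ge1}k^{1/q}\delta_k .
$$

This is a version of the Rademacher type constant of $w$. It measures how quickly uncertain quantities cancel when they are averaged with random signs. It does not increase with $q$ or under affine maps, and John's theorem gives $1\le T_q(\mathcal U)\le\sqrt{\dim\mathcal U}$.

For affine images of $\ell_r$-balls, Khintchine's inequality gives $T_r=1$ when $2\le r<\infty$, and $T_2\le(r-1)^{-1/2}$ when $1<r\le2$. In contrast, a $d$-dimensional cube has $\delta_d=1$.

**Results.** For every $\mathcal U$, $q\in[2,\infty)$ and $\varepsilon\in(0,1]$, we compute under (A1)–(A4) a policy with $(2p)^{C\varepsilon^{-q}}$ plans whose value $z$ satisfies

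$$z\le z_{AR}\le\Big(1+\varepsilon\frac\rho s\Big)z .$$

The constant $C$ depends only on $q$ and a bound on $T_q(\mathcal U)$. It is very large, so this is a complexity result and not yet a practical method.

We complement this with lower bounds for algorithms that access $f_2$ through an oracle. In that model, $1+\rho/s$ cannot be improved in terms of $\rho$ and $s$ alone. Moreover, our scheme applies to every class of sets closed under affine maps that admits any approximation scheme. The lower bounds use nonlinear objectives and make no claim about explicitly given linear programs.

**Origin of the tools.** The scaling in Lemma 1 is the argument of [6], applied to several scenarios. Domination is also used in [3] for uncertain right-hand sides. The size estimate in Lemma 4 is not new: it follows from Maurey's sampling lemma [18] and entropy duality [1]. We give a construction that needs only linear optimization over $\mathcal U$. Its iteration follows ideas of Bourgain et al. [10], and its two rounds of sampling resemble [17]. The connection between type and $\ell_r$-subspaces is due to Maurey and Pisier [16, 19]. Hiding a random set from an oracle is a standard device; see, for example, [20].

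Section 3 proves the approximation bound and the limit on bounds in terms of $\rho$ and $s$. Section 4 proves the dichotomy. Section 5 treats uncertain objectives, and Section 6 treats multiple stages.

## 3 Two-stage Problems: An Approximation Scheme

**Theorem 1** *Let $2\le q<\infty$, $T\ge T_q(\mathcal U)$ and $0<\varepsilon\le1$. Under (A1)–(A4), problem (1.1) has a policy with at most $N=(2p)^{C\varepsilon^{-q}}$ plans whose value $z$ satisfies*

$$z\le z_{AR}\le\Big(1+\varepsilon\frac\rho s\Big)z ,$$

*where $C$ depends only on $q$ and $T$.*

The proof uses four lemmas. For $t\ge1$, call $\{v^1,\dots,v^K\}\subset\mathcal U$ a *$t$-cover* if every $u\in\mathcal U$ satisfies $u\le tv^k$ for some $k$.

**Lemma 1** *Under (A1)–(A4), a $t$-cover of size $K$ yields a policy with $K$ plans and value at least $z_{AR}/t$.*

*Proof* Solve the convex program

$$
\max_{x\in X,\ y^k\in Y}\Big\{f_1(x)+\min_kf_2(y^k):\ g_i(x,y^k,v^k)\le c_i\ \ \forall i,k\Big\}. \tag{3.1}
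$$

It is a relaxation of (1.1), so its value is at least $z_{AR}$. Use $x/t$ in the first stage. On observing $u$, choose $k$ with $u\le tv^k$ and use $y^k/t$. Then

$$
g_i(x/t,y^k/t,u)\le\tfrac1t g_i(x,y^k,u)\le\tfrac1t g_i(x,y^k,tv^k)\le g_i(x,y^k,v^k)\le c_i. \tag{3.2}
$$

The first inequality uses convexity and $g_i(0,0,u)=0$. The second uses monotonicity. The third uses concavity in $u$ and $g_i(x,y^k,0)\ge0$. The scaled decisions lie in $X$ and $Y$ by (A4). By (A1) and (A2), they retain at least $1/t$ of the objective. ■

**Lemma 2 (Maurey [18])** *Let $\|\cdot\|$ be a seminorm and $P$ a finite set. Suppose that $\mathbb E\|k^{-1}\sum_i\sigma_iz_i\|\le\delta$ for all $z_1,\dots,z_k\in P$. Then every $z\in\operatorname{conv}P$ is within $2\delta$ of an average of $k$ points of $P$, with repetitions allowed.*

*Proof* Draw $z_i$ and $z_i'$ independently from a distribution on $P$ with mean $z$. By Jensen's inequality and symmetry,

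$$\mathbb E\Big\|z-\frac1k\sum_iz_i\Big\|\le\mathbb E\Big\|\frac1k\sum_i\sigma_i(z_i'-z_i)\Big\|\le2\delta.\qquad■$$

Let $\|z\|_D=\max\{a^Tz:w(a)\le1\}$ be the norm on $\operatorname{span}D$ with unit ball $D$. The next lemma transfers cancellation from directions to points. It is a quantitative form of the self-duality of B-convexity [13].

**Lemma 3** *For $d_1,\dots,d_m\in D$ and every integer $n\ge1$,*

$$R:=\mathbb E\Big\|\frac1m\sum_{i=1}^m\sigma_id_i\Big\|_D\le\delta_n+\sqrt{2^n/m}.$$

*Proof* Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^n\in\{\pm1\}^m$. For each $l$, choose $a_l$ with $w(a_l)\le1$ and $a_l^T\sum_i\sigma^l_id_i=\|\sum_i\sigma_i^ld_i\|_D$. For $\tau\in\{\pm1\}^n$, let $\pi_\tau$ be the fraction of indices $i$ with $(\sigma_i^1,\dots,\sigma_i^n)=\tau$. Then

$$
nR=\mathbb E\,\frac1m\sum_i\Big(\sum_l\sigma_i^la_l\Big)^Td_i\le\mathbb E\sum_\tau\pi_\tau\,w\Big(\sum_l\tau_la_l\Big).
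$$

For every outcome, $\sum_\tau2^{-n}w(\sum_l\tau_la_l)\le n\delta_n$, and each width in this sum is at most $n$. Hence

$$R\le\delta_n+\sum_\tau\mathbb E|\pi_\tau-2^{-n}|.$$

Each $\pi_\tau$ has mean $2^{-n}$ and variance at most $2^{-n}/m$, which gives the claim. ■

Write $w_j=w(e_j)$ and $B=\{z:|z_j|\le w_j\ \forall j\}$, so that $D\subset B$. Fix

$$n=\lceil(16T)^q\rceil,\qquad m=2^{n+8}.$$

With these values, the bound in Lemma 3 is at most $1/8$.

**Lemma 4** *For $0<\eta\le1/4$, linear optimization over $\mathcal U$ produces a set $W$ with*

$$D\subset W+\eta B,\qquad |W|\le(2p)^{3m(16T/\eta)^q}.$$

*Proof* Coordinates with $w_j=0$ vanish on $D$ and can be dropped. Rescale the others so that $w_j=1$ and $B=[-1,1]^p$. This does not change any $\delta_k$.

For each average $a$ of $k$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, compute a maximizer $d(a)$ of $a^Td$ over $D$. This takes one maximization and one minimization over $\mathcal U$. The resulting set $P_k$ has at most $(2p)^k$ points.

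Let $\|b\|_1=1$. By Lemma 2, some such average $a$ has $w(b-a)\le2\delta_k$. Therefore

$$b^Td(a)\ge w(a)-w(b-a)\ge w(b)-4\delta_k .$$

Comparing support functions gives $D\subset\operatorname{conv}P_k+4\delta_kB$.

Let $M_k$ be the set of averages of $m$ points of $P_k$. Lemmas 2 and 3 give $\operatorname{conv}P_k\subset M_k+\frac14D$. Thus

$$D\subset M_k+\tfrac14D+4\delta_kB,\qquad |M_k|\le(2p)^{mk}. \tag{3.3}$$

Let $L$ be the least integer with $4^{-L}\le\eta/2$. For $0\le i<L$, put

$$k_i=\big\lceil\big(16T/(2^i\eta)\big)^q\big\rceil,$$

so that $4\delta_{k_i}\le2^i\eta/4$. Let $W=\sum_{i<L}4^{-i}M_{k_i}$. Substituting (3.3) into itself with $k=k_0,\dots,k_{L-1}$ gives

$$D\subset W+4^{-L}D+\frac\eta4\sum_{i<L}2^{-i}B\subset W+\eta B .$$

For $i<L$ we have $2^i\eta<2$, so the number rounded up in $k_i$ exceeds 1. Hence

$$\sum_ik_i\le2(16T/\eta)^q\sum_i2^{-iq}\le3(16T/\eta)^q,$$

which gives the bound on $|W|$. ■

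**Proof of Theorem 1** Let $(\gamma,\bar u)$ solve

$$\max\{\gamma:\ u\in\mathcal U,\ u_j\ge\gamma w_j\ \ \forall j\}. \tag{3.4}$$

By (2.1), $w_j\le(\rho+\rho/s)u_{0j}\le(2\rho/s)u_{0j}$. Hence $\gamma\ge s/(2\rho)$.

Apply Lemma 4 with $\eta=\varepsilon/4$, and put

$$t=1+2\eta/\gamma\le1+\varepsilon\rho/s.$$

For each $d\in W$, choose a point $v(d)\in\mathcal U\cap(\bar u+d+\eta B)$ if this set is nonempty.

Let $u\in\mathcal U$. Since $u-\bar u\in D$, the point $u$ lies in one of these sets. For the corresponding $d$ and every $j$, we have $u_j\le v_j(d)+2\eta w_j$. Therefore

$$u\le v(d)+(t-1)\bar u=t\cdot\frac{v(d)+(t-1)\bar u}{t}.$$

The last fraction lies in $\mathcal U$ by convexity. These points form a $t$-cover of size at most $|W|$. Lemma 1 now proves the theorem with $C=3m(64T)^q$. ■

The proof is constructive, and it does not require $s$, $\rho$ or a point of symmetry.

**Theorem 2** *For fixed $q$, $T$ and $\varepsilon$, the policy of Theorem 1 can be computed and evaluated in polynomial time.*

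*Proof* The widths $w_j$, the sets $P_{k_i}$, problem (3.4) and the points $v(d)$ require $O(N)$ convex programs over $\mathcal U$. Problem (3.1) has at most $N$ copies of the second-stage variables and constraints. Selecting a plan takes at most $Np$ comparisons. ■

### 3.1 Hard Instances for Given Symmetry and Translation Factor

We now show that a parameter beyond $\rho$ and $s$ is needed.

Consider a possibly randomized algorithm that knows all the data of (1.1) except $f_2$. A *query* returns the value and a supergradient of $f_2$ at a chosen point. All other computation is free. The algorithm *achieves factor $t$* if, with probability at least $2/3$, it returns $x\in X$ with $F(x)\ge z_{AR}/t$. It is thus credited with optimal recourse, and no form of policy is imposed.

Let $Q(\mathcal U,t)$ be the least number of queries that suffices to achieve factor $t$ on all instances over $\mathcal U\subset\mathbb R^p_+$ that satisfy (A1)–(A4) and have at most $3p$ variables and $|I|\le2p$.

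**Theorem 3** *Fix $0<s\le1$, $0<\rho<1$ and $1\le t<1+\rho/s$. For all large $p$, there is a polytope $\mathcal U\subset\mathbb R_+^p$ with symmetry $s$ and translation factor $\rho$ such that $Q(\mathcal U,t)\ge2^{\Omega(p)}$.*

The following lemma is also the basis of the lower bounds in Section 4.

**Lemma 5** *Let $\mathcal U\subset(0,\infty)^p$ and $a,b,\zeta>0$. Let $J$ be a random nonempty multiset of coordinates with the following properties.*

1. *For every outcome of $J$, some $v\in\mathcal U$ has $v_j\ge a$ for all $j\in J$.*
2. *For every fixed $u\in\mathcal U$, the harmonic mean of $(u_j)_{j\in J}$ exceeds $b$ with probability at most $\zeta$.*

*If $t(b/a+4/p)<1$, then $Q(\mathcal U,t)\ge1/(3\zeta)$.*

It suffices to check property 2 for the arithmetic mean, which is at least the harmonic mean.

*Proof* For $y\in\mathbb R^p_+$, let

$$h(y)=\max_{u\in\mathcal U}\min_ju_jy_j,$$

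and call a maximizer $u$ a *witness* of $y$. The function $h$ is nonnegative, Lipschitz and positively homogeneous.

It is also superadditive. Let $y,\tilde y$ have values $\alpha,\tilde\alpha$, not both zero, and witnesses $u,\tilde u$. Put $\hat u=(\alpha u+\tilde\alpha\tilde u)/(\alpha+\tilde\alpha)\in\mathcal U$. By convexity of the reciprocal,

$$y_j+\tilde y_j\ge\frac\alpha{u_j}+\frac{\tilde\alpha}{\tilde u_j}\ge\frac{\alpha+\tilde\alpha}{\hat u_j}.$$

Hence $h$ is concave.

Take $X=\{x\in\mathbb R^p_+:\sum_jx_j\le1\}$ and $f_1=0$. The second-stage variables are $(y,y')\in Y=\mathbb R_+^{2p}$, and the constraints are

$$u_jy_j\le1,\qquad\max\{y'_j-x_j,0\}\le0\qquad(j=1,\dots,p).$$

Draw $J$ and, independently, a uniform index $l\in\{1,\dots,p\}$. Set

$$f_2(y,y')=\min\Big\{h(y),\ y'_l+\frac b{|J|}\sum_{j\in J}y_j\Big\}.$$

Assumptions (A1)–(A4) hold. The choice $x=y'=e_l$ and $y_j=1/u_j$ shows that $z_{AR}\ge1$. The scenario $v$ of property 1 shows that $F(x)\le x_l+b/a$ for every $x\in X$.

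Fix a query $(y,y')$ and a witness $u$ of $y$. Since $y_j\ge h(y)/u_j$, property 2 gives $f_2(y,y')=h(y)$ with probability at least $1-\zeta$. Because $f_2\le h$, at such a point every supergradient of $(y,y')\mapsto h(y)$ is a supergradient of $f_2$. We let the oracle answer there exactly as a fixed oracle for $h$ does.

Now fix the random bits of an algorithm that makes at most $M$ queries, and run it with objective $h$. Its queries and its output $x^0$ do not depend on $(J,l)$. With probability at least $1-M\zeta$, its run with objective $f_2$ is identical. With probability at least $3/4$, we have $x^0_l\le4/p$. If both events occur, then $F(x^0)<1/t$ and the algorithm fails.

Averaging over the random bits gives $3/4-M\zeta\le1/3$. Hence $M\ge1/(3\zeta)$. ■

**Proof of Theorem 3** Put $\kappa=s/(1+s)$ and $\theta=\kappa(1-\rho)/\rho$. For $p\ge1/\kappa$, consider the budget set

$$\mathcal U=\theta\mathbf 1+S,\qquad S=\Big\{v\in[0,1]^p:\sum_jv_j=\kappa p\Big\}.$$

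Each coordinate ranges over all of $[0,1]$ on $S$. If $v\in S$ has symmetry $\beta$, then $(1+\beta)v_j\ge\beta$ for every $j$. Averaging over $j$ gives $\beta\le s$, with equality possible only at $v=\kappa\mathbf 1$. That point does have symmetry $s$, since $\kappa+s(\kappa-v'_j)\in[0,s]$ for all $v'\in S$. So $\mathcal U$ has symmetry $s$ and translation factor $\kappa/(\theta+\kappa)=\rho$.

Let $J$ consist of $k=\lfloor\kappa p\rfloor$ independent uniform coordinates. Property 1 holds with $a=\theta+1$. By Hoeffding's inequality, property 2 holds with $b=\theta+\kappa+\eta$ and $\zeta=e^{-2\eta^2k}$. Since

$$\frac{\theta+1}{\theta+\kappa}=1+\frac\rho s>t,$$

Lemma 5 applies for a small fixed $\eta>0$ and all large $p$. ■

## 4 Two-stage Problems: A Dichotomy for Uncertainty Sets

A *class* $\mathcal F$ is a nonempty family of compact convex sets, each with more than one point, that contains every affine image of its members other than a single point. Ellipsoids, zonotopes and affine images of $\ell_r$-balls are examples. The members that lie in an orthant serve as uncertainty sets. Define

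$$s_*=\inf_{S\in\mathcal F}\mathbf{sym}(S),\qquad q_*=\inf\Big\{q\in[2,\infty):\sup_{S\in\mathcal F}T_q(S)<\infty\Big\},$$

with $\inf\emptyset=\infty$.

**Theorem 4** *Let $\mathcal F$ be a class, and consider (1.1) under (A1)–(A4). Each lower bound below holds, for infinitely many $p$, for some $\mathcal U\in\mathcal F$ with $\mathcal U\subset\mathbb R^p_+$.*

**(a)** *Suppose $s_*>0$ and $q_*<\infty$. For every finite $q>q_*$ and $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximate policy can be computed in time polynomial in the instance size and $(2p)^{\varepsilon^{-q}}$. If the members of $\mathcal F$ have unbounded dimension, there is $c>0$ such that, for each sufficiently small $\varepsilon$,*

$$Q(\mathcal U,1+\varepsilon)\ge p^{c\varepsilon^{-q_*}}.$$

**(b)** *If $q_*=\infty$, then $Q(\mathcal U,t)\ge2^{\Omega(p)}$ for each fixed $t\in[1,2)$.*

**(c)** *If $s_*=0$ and $q_*<q<\infty$, then $Q(\mathcal U,t)\ge2^{\Omega(p^{1/q})}$ for each fixed $t\ge1$.*

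In the oracle model, therefore, a class of centrally symmetric sets either admits an approximation scheme or has the factor 2 of [6] as its exact threshold.

We use two results from Banach space theory.

- **Dvoretzky's theorem** (see [12]). Given $d$ and $\eta>0$, every normed space of sufficiently large dimension contains a $(1+\eta)$-isomorphic copy of $\ell_2^d$.
- **Pisier's theorem** [19]. Let $1<r<2$, and let $\xi_i$ be independent standard symmetric $r$-stable variables. For a normed space $E$, let $ST_r(E)$ be the least constant such that $\mathbb E\|\sum_i\xi_ia_i\|\le ST_r(E)(\sum_i\|a_i\|^r)^{1/r}$ for all finite sequences in $E$. Then $E$ contains a $(1+\eta)$-isomorphic copy of $\ell_r^d$ whenever $d<c(r,\eta)\,ST_r(E)^{r/(r-1)}$, where $c(r,\eta)>0$.

Write $B_q^d$ for the unit ball of $\ell_q^d$.

**Lemma 6** *Suppose the members of $\mathcal F$ have unbounded dimension, which is automatic if $q_*>2$. For all $d$ and $\eta\in(0,1)$, some $S\in\mathcal F$ satisfies*

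$$(1-\eta)B^d_{q_*}\subset S-S\subset B^d_{q_*}.$$

*Proof* For $\mathcal U\in\mathcal F$, let $E$ be $\operatorname{span}(\mathcal U-\mathcal U)$ with the norm $w$. Take $q=2$ if $q_*=2$, and any $q\in(2,q_*)$ otherwise. Put $r=q/(q-1)$.

In the second case, conditioning on the signs of the $\xi_i$ and applying Jensen's inequality gives $ST_r(E)\ge\mathbb E|\xi_1|\cdot T_q(\mathcal U)$. This is unbounded over $\mathcal F$.

In either case, one of the two cited theorems provides $\mathcal U\in\mathcal F$ and $a_1,\dots,a_d$ with

$$(1-\eta/2)\|b\|_r\le w\Big(\sum_ib_ia_i\Big)\le\|b\|_r\qquad\forall b\in\mathbb R^d.$$

Let $S$ be the image of $\mathcal U$ under $u\mapsto(a_i^Tu)_{i\le d}$. The middle term is the support function of $S-S$. Hence $(1-\eta/2)B_q^d\subset S-S\subset B_q^d$.

Finally, $d^{1/q_*-1/q}B_{q_*}^d\subset B_q^d\subset B_{q_*}^d$. It therefore suffices to take $1/q$ close enough to $1/q_*$. ■

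Conversely, if $(1-\eta)B_\infty^d\subset S-S\subset B_\infty^d$, then the coordinate directions give $T_q(S)\ge(1-\eta)d^{1/q}$. So $q_*=\infty$ exactly when $\mathcal F$ contains such *near-cubes* for all $d$ and $\eta$.

We also need the classical dual description of symmetry.

**Lemma 7** *Let $S$ have symmetry $s$, attained at $v_0$, and put $\kappa=s/(1+s)$. There are finitely many affine functions $\phi$, each with $\phi(S)=[0,1]$ and $\phi(v_0)=\kappa$, that have a convex combination $\psi$ satisfying $\psi\le\kappa$ on $S$.*

*Proof* Let $\Phi$ be the compact set of affine functions on the affine hull of $S$ that map $S$ onto $[0,1]$. Within that hull, $S$ is defined by the inequalities $\phi\ge0$ for $\phi\in\Phi$. Hence $\mathbf{sym}(v,S)\ge\beta$ if and only if $(1+\beta)\phi(v)\ge\beta$ for all $\phi\in\Phi$.

It follows that $\max_{v\in S}\min_{\phi\in\Phi}\phi(v)=\kappa$, with the maximum attained at $v_0$. The minimax theorem gives $\psi\in\operatorname{conv}\Phi$ with $\psi\le\kappa$ on $S$. Every $\phi\in\Phi$ has $\phi(v_0)\ge\kappa$, so equality holds for those with positive weight in $\psi$. ■

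**Proof of Theorem 4** **(a)** The algorithm is that of Theorems 1 and 2, with $\varepsilon s_*$ in place of $\varepsilon$.

For the lower bound, write $q=q_*$ and $\beta=s_*/4$. Take $S$ from Lemma 6 with $d=p$ and $\eta=1/2$, and translate its point of symmetry to the origin. Then $S\subset S-S\subset(1+1/s_*)S$, so

$$\beta B_q^p\subset S\subset B_q^p.$$

Let $\mathcal U=2\cdot\mathbf 1+S$. For $\varepsilon\le\beta/6$, put

$$k=\big\lfloor(\beta/(6\varepsilon))^q\big\rfloor,\qquad\gamma=\tfrac12\beta k^{-1/q}\in[3\varepsilon,1).$$

Let $J$ be a uniform $k$-subset of the coordinates, and set $a=2+2\gamma$ and $b=2+\gamma$. Property 1 of Lemma 5 holds because $2\gamma\mathbf 1_J\in\beta B^p_q$.

For property 2, fix $v\in S$ and let $H=\{j:v_j>\gamma/2\}$. Then $|H|\le(2/\gamma)^q$. If the mean of $v$ over $J$ exceeds $\gamma$, Hölder's inequality gives

$$|J\cap H|^{1-1/q}\ge\sum_{j\in J\cap H}v_j\ge\frac{k\gamma}2=\frac\beta4k^{1-1/q}.$$

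Since $q\ge2$, this forces $|J\cap H|\ge c_1k$, where $c_1=(\beta/4)^2$. That event has probability at most $2^k(|H|/p)^{c_1k}$. For large $p$, this is at most $\zeta=\frac13p^{-c_1k/2}$, uniformly in $v$.

Finally, $a/b>1+\gamma/3\ge1+\varepsilon$. For large $p$, Lemma 5 gives $Q(\mathcal U,1+\varepsilon)\ge p^{c_1k/2}$. The claim follows because $k\ge\frac12(\beta/(6\varepsilon))^q$.

**(b)** Take $S$ from Lemma 6 and translate it into $[0,1]^d$. With $p=2d$, let

$$\mathcal U=\{(v,\mathbf 1-v)+\eta\mathbf 1:v\in S\}.$$

Draw uniform signs $\sigma\in\{\pm1\}^d$. Let $J$ contain $i$ if $\sigma_i=1$, and $d+i$ otherwise.

There are $v,v'\in S$ with $v-v'=(1-\eta)\sigma$. Thus $v_i\ge1-\eta$ when $\sigma_i=1$, and $1-v_i\ge1-\eta$ otherwise. So property 1 holds with $a=1$.

For fixed $u\in\mathcal U$, the selected coordinates are independent, lie in $[\eta,1+\eta]$, and have mean $1/2+\eta$. Hoeffding's inequality gives property 2 with $b=1/2+2\eta$ and $\zeta=e^{-2\eta^2d}$. Lemma 5 applies for a small fixed $\eta$ and all large $d$.

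**(c)** Let $T=\sup_{S\in\mathcal F}T_q(S)$ and $\theta=Tp^{-1/q}$. Choose $S\in\mathcal F$ with symmetry at most $\theta$, and take $\psi$ from Lemma 7.

Apply Lemma 2 to the functions of Lemma 7, with their width on $S$ as the seminorm. It gives $\phi_1,\dots,\phi_p$ whose average $\bar\phi$ is such that $\bar\phi-\psi$ has width at most $2\theta$. This difference vanishes at $v_0$, so $\bar\phi\le3\theta$ on $S$. Let

$$\mathcal U=\{(\theta+\phi_j(v))_{j\le p}:v\in S\}\in\mathcal F.$$

The coordinates of each $u\in\mathcal U$ have average at most $4\theta$.

Let $J$ consist of $k=\lfloor1/(256t\theta)\rfloor$ independent uniform coordinates. Averaging maximizers of the $\phi_j$, $j\in J$, gives property 1 with $a=1/k$.

Put $b=128\theta$. For fixed $u$, at most $p/16$ coordinates exceed $64\theta$. A harmonic mean above $b$ requires at least half of the sampled coordinates to be among them. This has probability at most $2^k16^{-k/2}=2^{-k}$.

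Since $b/a\le1/(2t)$, Lemma 5 gives $Q(\mathcal U,t)\ge2^k/3$ for large $p$, and $k=\Omega(p^{1/q})$. ■

### 4.1 A Single Uncertainty Set

Covers are also nearly optimal without any closure assumption. When $\rho/s$ is bounded, they match every deterministic algorithm up to a small loss in the factor and a quasi-polynomial overhead. The next result concerns their existence only.

**Theorem 5** *Let $\mathcal U\subset(0,\infty)^p$, $\lambda=1+\rho/s$, $t\ge1$, $0<\varepsilon\le1$ and $p>2t/\varepsilon$. Suppose a deterministic algorithm achieves factor $t$ with $M$ queries on the instances that define $Q(\mathcal U,t)$. Then $\mathcal U$ has a $(1+\varepsilon)^3t$-cover of size at most $M^k$, where $k=\lceil2\lambda^2\varepsilon^{-4}\ln(2p)\rceil$.*

*Proof* Run the algorithm on the instance of Lemma 5 with objective $h$. Let $u^1,\dots,u^M$ be witnesses of its queries and $x^0$ its output. Choose $l$ with $x^0_l\le1/p$, and put $b=1/((1+\varepsilon)t)$.

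Fix $v\in\mathcal U$. For a probability vector $\alpha$, consider the objective

$$\min\Big\{h(y),\ y'_l+b\sum_j\alpha_jv_jy_j\Big\}.$$

It has $z_{AR}\ge1$ and $F(x^0)\le1/p+b<1/t$. So it must differ from $h$ at one of the queries. This implies $\sum_j\alpha_jv_j/u^i_j<1/b$ for some $i$.

Since $\alpha$ was arbitrary, the minimax theorem gives a distribution on $i$ with $\mathbb E[v_j/u_j^i]\le1/b$ for every $j$.

Let $\tilde u^i=(u^i+\varepsilon u_0)/(1+\varepsilon)\in\mathcal U$. The ratio $v_j/\tilde u_j^i$ has mean at most $(1+\varepsilon)^2t$, and it lies in $[0,2\lambda/\varepsilon]$ by (2.1). By Hoeffding's inequality and a union bound, some $k$ indices give, for every $j$, an average ratio of at most

$$(1+\varepsilon)^2t+\varepsilon\le(1+\varepsilon)^3t.$$

By convexity of the reciprocal, $v$ is at most $(1+\varepsilon)^3t$ times the average of these $k$ points $\tilde u^i$. There are at most $M^k$ such averages. ■

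## 5 Two-stage Problems: Uncertain Constraints and Objective

Following [6], we now let $f_2$ depend on $u$ in the definitions of $z_{AR}$ and $z_{Rob}$. Assumption (A2) is replaced by the following.

**(A5)** $f_2(y,u)$ is nonnegative and concave in $y$, and is continuous, convex and nonincreasing in $u$. For $u\in\mathcal U$ and $\beta\ge1$, it satisfies $f_2(0,u)=0$ and $f_2(y,\beta u)\ge f_2(y,u)/\beta$.

Continuity is automatic in [6], where $f_2(y,\cdot)$ is finite and convex on $\mathbb R^p$. The static guarantee proved there is $(1+\rho/s)^2$. Part (b) below reduces this quadratic dependence to a linear one.

**Theorem 6** *Assume (A1) and (A3)–(A5).*

**(a)** *Theorems 1 and 2 hold with the factor $(1+\varepsilon\rho/s)^2$.*

**(b)** *If $\rho\ge s$, then $z_{AR}\le(4\rho/s)\,z_{Rob}$.*

*Proof* **(a)** Use $f_2(y^k,v^k)$ in (3.1). Feasibility is again (3.2). If $u\le tv^k$, then

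$$f_2(y^k/t,u)\ge\frac{f_2(y^k,u)}t\ge\frac{f_2(y^k,tv^k)}t\ge\frac{f_2(y^k,v^k)}{t^2} .$$

**(b)** The set $Z$ of feasible static pairs $(x,y)$ is convex, and $\mathcal U$ is compact. By the minimax theorem, some $u^*\in\mathcal U$ satisfies

$$z_{Rob}=\sup_{(x,y)\in Z}\big(f_1(x)+f_2(y,u^*)\big).$$

Put $\lambda=1+\rho/s$, $t=2\rho/s$ and $\beta=\lambda/t\le1$. Let $v=(1-\beta)u^*+\beta u_0\in\mathcal U$. By (2.1),

$$u\le\lambda u_0\le tv\quad\forall u\in\mathcal U,\qquad v\ge(1-\beta+\beta/\lambda)u^*=u^*/2 .$$

Let $x$ be an optimal adjustable first-stage decision, and let $y$ be its optimal recourse at $v$. By (3.2), $(x/t,y/t)\in Z$. Therefore

$$z_{Rob}\ge\frac{f_1(x)+f_2(y,u^*)}t\ge\frac{f_1(x)+f_2(y,2v)}t\ge\frac{f_1(x)+f_2(y,v)}{2t}\ge\frac{z_{AR}}{2t}.\qquad■$$

## 6 Multi-stage Problems

In the multi-stage model of [6], vectors $u_h\in\mathcal U_h\subset\mathbb R_+^{p_h}$ are revealed for $h=1,\dots,H$. The sets $\mathcal U_h$ do not depend on the past, and the decision $y_h$ may depend on $u_1,\dots,u_h$. Assumptions (A1)–(A4) are imposed on the concatenated vectors. Let $s_h$ and $\rho_h$ be the symmetry and translation factor of $\mathcal U_h$.

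**Theorem 7** *In this model, suppose $T_q(\mathcal U_h)\le T$ for every $h$. For fixed $H$, $q$, $T$ and $\varepsilon\in(0,1]$, a nonanticipative policy within a factor $t=1+\varepsilon\max_h\rho_h/s_h$ of the adjustable optimum can be computed in polynomial time.*

*Proof* Construct a $t$-cover $V_h$ of each $\mathcal U_h$ as in Theorem 1. Solve the adjustable problem on the scenario tree $V_1\times\dots\times V_H$. This is a convex program of polynomial size. It is a relaxation, since every adjustable policy restricts to the tree.

Use $x/t$ initially. On observing $u_h$, choose $v_h\in V_h$ with $u_h\le tv_h$, and use $y_h(v_1,\dots,v_h)/t$. This rule is nonanticipative. Inequality (3.2), applied to the concatenated vectors, gives feasibility. Assumptions (A1) and (A2) give the bound on the value. ■

## 7 Conclusions

Symmetry measures how well one scenario can represent an uncertainty set, and the type constant controls how well polynomially many can. Together they turn the constant-factor guarantee of Bertsimas and Goyal into an approximation scheme whenever the symmetry is bounded below and a type constant is bounded above. In the oracle model, these conditions are also necessary for classes closed under affine maps.

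For a modeler, this separates factor models that symmetry alone treats alike. With a Euclidean bound on the factors, the problem can be approximated to any fixed accuracy in polynomial time. With separate interval bounds on the factors, improving on 2 can require exponentially many queries.
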